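# How honest is an honest forest on a time series? Exact leakage and a staircase of limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An honest tree may not look at the responses that it averages. In an autoregression, however, these responses reappear as lagged features of other observations. We determine how much this matters for quantile forests of regular double-sample trees with $p\ge2$ lags, minimum leaf size $k$, and subsamples of size $s$ from a series of length $T$. The largest resulting bias has exact order $\min\{1,(s/T)(\log T)^{p-1}\}$. All such forests are consistent if and only if $s=o(T/(\log T)^{p-1})$, whereas $s=o(T)$ suffices at a fixed point for independent pairs. Beyond this threshold, the possible limits form a Huber contamination neighbourhood of the true conditional law, whose radius climbs through $1/k,2/k,\ldots,1$ at explicit subsample sizes. This happens even for white noise. Evenly spaced subsamples restore the condition $s=o(T)$.

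## 1 Introduction

Quantile regression forests (Meinshausen, 2006) estimate a conditional distribution by averaging over the leaves of many trees. Much of the theory for forests with small leaves rests on *honesty*. In the double-sample trees of Wager and Athey (2018), which underlie the Generalized Random Forests (GRF) of Athey et al. (2019), each subsample is divided into halves $I$ and $J$. The cuts may depend on the $J$-sample and on the features of the $I$-sample, while the responses of the $I$-sample are reserved for estimation. For independent observations this removes selection bias under every splitting criterion. Bladt and Lemvig (2026) give recent consistency results for independent data under a stricter form of honesty.

For time series, Davis and Nielsen (2020) and Zhang et al. (2025) proved consistency by letting the leaf size diverge, which makes honesty unnecessary. Shiraishi, Nakamura and Shibuki (2022), henceforth SNS, kept the leaf size fixed. Their time series Quantile Regression Forest (tsQRF) applies double-sample trees to the pairs $(X_t,Y_t)$, where $X_t=(Y_{t-1},\ldots,Y_{t-p})$. They state uniform consistency for $s=T^\beta$ with $\beta<1$, and their experiments use $s=T/2$. For other estimators, Lunde (2019) and Balkus et al. (2026) give conditions under which sample splitting remains valid for dependent data.

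The tsQRF raises a question that has no counterpart for independent data. If $t\in I$ and $t+1\in J$, the reserved response $Y_t$ is the first coordinate of $X_{t+1}$, which the tree may read. How much of honesty is left?

Only a fraction of order $s/T$ of the responses is exposed in this way, and the proof of Lemma 2 of SNS bounds their effect by $O(s/T)$. But a tree has some choice of neighbours. A test point has about $(\log T)^{p-1}$ potential nearest neighbours (Lin and Jeon, 2006; Biau and Devroye, 2010), and a tree might search among them for exposed ones. We show that balanced cuts and uniformly random split directions do not prevent this search. Our contributions are:

1. matching upper and lower bounds on the resulting bias (Theorem 1);
2. the exact set of possible limits of the forest between successive critical subsample sizes (Theorem 2);
3. a necessary and sufficient condition for all forests in the class to be consistent, with a uniform rate (Theorem 3);
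4. a subsampling scheme that makes the bias exponentially small in $T/s$ (Theorem 4).

To our knowledge, no lower bound on this bias and no description of the limits was previously available.

Section 2 gives the setting and the results, Section 3 works out an example, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Theoretical Results

Fix an integer $p\ge2$, and put $X_t=(Y_{t-1},\ldots,Y_{t-p})$ and $Z_t=(X_t,Y_t)$. We observe $Z_1,\ldots,Z_T$. Let $F(\cdot|x)$ be the law of $Y_t$ given $X_t=x$, and let $q_\tau(x)$ be its $\tau$-quantile. We use the same symbol for a law and its distribution function.

**Assumption 1.**

- **(A-1)** $\{Y_t\}_{t\in\mathbb Z}$ is a stationary Markov chain of order $p$ on $(0,1)$. Its transition density $f(y|x)$ is continuous and satisfies $\kappa^{-1}\le f\le\kappa$ for some $\kappa\ge1$.
- **(A-2)** For each compact $\mathcal X\subset(0,1)^p$ there is a constant $C$ such that $|F(y|z)-F(y|x)|\le C\|z-x\|$ for all $x\in\mathcal X$ and all $z,y$.

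**Remark 1.** Trees and quantiles are equivariant under increasing transformations, so the state space is only a normalization. Assumption 1 covers $Y_t=g(X_t)+\varepsilon_t$ with $g$ bounded and Lipschitz and with Laplace, logistic or Student errors, after transformation by the error distribution function. It also covers every i.i.d. sequence with a continuous law, for which $f\equiv1$.

### 2.1 Double-sample trees and leakage

Write
$$\delta=s/T,\qquad n=\lfloor s/2\rfloor,\qquad \ell_T=(\log T)^{p-1}.$$

**Definition 1 (Double sample).** $A=(I,J)$ is drawn uniformly, independently of the series, from all pairs of disjoint subsets of $\{1,\ldots,T\}$ with $|I|=n$ and $|J|=s-n$. The vectors $X_t$, $t\in I$, are called $I$-points, and $N(R)$ is the number of them in a set $R$.

**Definition 2 (Splitting rule).** A rule partitions $(0,1)^p$ recursively, cutting a node $R$ into $R\cap\{z_i\le\zeta\}$ and $R\cap\{z_i>\zeta\}$. Its choices are measurable functions of the unordered sets $\{X_t\}_{t\in I}$ and $\{Z_t\}_{t\in J}$ and of an independent randomization $\xi$. The leaf containing $x$ is denoted by $L(x)$.

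In particular, a rule is not given the time indices. Fix $\omega\in(0,0.2]$, $\pi\in(0,1/p]$ and an integer $k\ge1$.

**Assumption 2.**

- **(A-3)** Each child receives at least a fraction $\omega$ of its parent's $I$-points.
- **(A-4)** Given the series, $A$, and the cuts leading to a node, each direction is chosen there with probability at least $\pi$.
- **(A-5)** A node is cut exactly when it holds at least $2k$ $I$-points, and each child receives at least $k$ of them.
- **(A-6)** $s\le T$ and $s/\sqrt T\to\infty$.

A rule satisfying (A-3)–(A-5) is called *admissible*. It may depend on $T$.

**Remark 2.** We count $I$-points in (A-3), as Wager and Athey (2018) do. SNS count $J$-points there, which can conflict with the leaf size condition: a node with $2k$ $I$-points and one $J$-point must be cut but cannot be. Condition (A-6) includes the subsample sizes in both their theory and their experiments.

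**Definition 3 (Forest).** Let $w_t(x)=\mathbf 1\{X_t\in L(x)\}/N(L(x))$ for $t\in I$. With $\mathbb E_{A,\xi}$ denoting the average over trees, put
$$\hat F_T(y|x)=\mathbb E_{A,\xi}\sum_{t\in I}w_t(x)\mathbf 1\{Y_t\le y\},\qquad \hat q_\tau(x)=\inf\{y:\hat F_T(y|x)\ge\tau\}.$$

**Definition 4 (Leakage).** The leakage of a rule is
$$b_T(x,y)=\mathbb E\sum_{t\in I}w_t(x)\big(\mathbf 1\{Y_t\le y\}-F(y|X_t)\big).$$

If the pairs $Z_t$ were i.i.d., honesty would give $b_T=0$. Hoeffding's variance bound for U-statistics and the shrinkage of the leaves would then make every admissible forest consistent at each $x$ whenever $s=o(T)$.

### 2.2 Main results

Conditions (A-1), (A-2) and (A-6) are assumed throughout.

**Theorem 1 (Order of the leakage).** *For every $x\in(0,1)^p$ and $y\in(0,1)$, as $T\to\infty$,*
$$\sup_{\text{admissible rules}}|b_T(x,y)|\asymp\min\{1,\delta\ell_T\}.$$
*The upper bound is uniform in $x$ and $y$.*

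**Remark 3.** The order $s/T$ in the proof of Lemma 2 of SNS therefore cannot follow from honesty and the leaf size condition alone. That proof treats all indices of $I$ as equally likely to fall in the leaf, given the leaf. A rule can favour the exposed indices.

Call a law $H$ on $[0,1]$ *attainable at $x$* if, for some sequence of admissible rules, $\hat F_T(y|x)\stackrel p\to H(y)$ at every continuity point $y\in(0,1)$ of $H$.

**Theorem 2 (Staircase of limits).** *Let $j\in\{0,\ldots,k\}$. Suppose that $\delta^j\ell_T\to\infty$ and, if $j<k$, that $\delta^{j+1}\ell_T\to0$. For every $x\in(0,1)^p$, the laws attainable at $x$ are exactly*
$$\Big(1-\frac jk\Big)F(\cdot|x)+\frac jk\,G,\qquad G\text{ any law on }[0,1].$$

This set is the contamination neighbourhood of Huber (1964), although no observation is contaminated. For quantiles it has the following consequence.

**Corollary 1.** *Under the conditions of Theorem 2, let $\tau\in(0,1)$ and $u\in[0,1]$. Some sequence of admissible rules has true level $F(\hat q_\tau(x)|x)\stackrel p\to u$ if and only if*
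$$\Big(1-\frac jk\Big)u\le\tau\le\Big(1-\frac jk\Big)u+\frac jk .$$

The next theorem settles consistency, including at the critical subsample size.

**Theorem 3 (Consistency threshold).**

*(a) There is $\gamma>0$ such that, if $\delta\ell_T\to0$, then for every sequence of admissible rules and every compact $\mathcal X\subset(0,1)^p$,*
$$\sup_{x\in\mathcal X}\sup_{0<\tau<1}|\hat q_\tau(x)-q_\tau(x)|=O_p\big(s^{-\gamma}+\sqrt{\delta\log T}+\delta\ell_T\big)=o_p(1).$$

*(b) If $\delta\ell_T\not\to0$, then for every $x$ and $\tau$ there is a sequence of admissible rules for which $\hat q_\tau(x)$ does not converge to $q_\tau(x)$ in probability.*

The remedy is to leave gaps, an idea familiar from cross-validation for dependent data (Burman et al., 1994).

**Theorem 4 (Spaced subsamples).** *Let $d=\lfloor T/s\rfloor$. In place of Definition 1, draw $t_0$ uniformly from $\{1,\ldots,d\}$ and divide $\{t_0,t_0+d,\ldots,t_0+(s-1)d\}$ at random into $I$ and $J$. There are constants $C$ and $\rho<1$ such that $|b_T(x,y)|\le C\rho^{T/s}$ for all admissible rules and all $x,y$. If $s=o(T)$, every sequence of admissible rules satisfies $\hat q_\tau(x)\stackrel p\to q_\tau(x)$ for all $x$ and $\tau$.*

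## 3 Illustration

Take $p=5$, $k=5$ and $s\sim T/(\log T)^\alpha$. Then $\delta^j\ell_T\sim(\log T)^{4-\alpha j}$. Table 1 lists the limiting true levels permitted by Corollary 1. The entries are exact limits, not simulation results.

**Table 1.** Attainable limits of $F(\hat q_\tau(x)|x)$.

| Exponent | $j$ | $\tau=50\%$ | $\tau=2.5\%$ |
|---|---|---|---|
| $\alpha>4$ | 0 | $\{1/2\}$ | $\{1/40\}$ |
| $2<\alpha<4$ | 1 | $[3/8,5/8]$ | $[0,1/32]$ |
| $4/3<\alpha<2$ | 2 | $[1/6,5/6]$ | $[0,1/24]$ |
| $1<\alpha<4/3$ | 3 | $[0,1]$ | $[0,1/16]$ |
| $4/5<\alpha<1$ | 4 | $[0,1]$ | $[0,1/8]$ |
| $0<\alpha<4/5$ | 5 | $[0,1]$ | $[0,1]$ |

With independent pairs, or with spaced subsamples, the only limit in every row is $\tau$. The choice $s=T/2$ behaves like the last row: honesty and regularity then place no restriction on the limit.

## 4 Summary and Future Work

For an autoregression, double sampling guarantees consistency of all admissible forests exactly when $s=o(T/(\log T)^{p-1})$. A rule gains control of one more of the $k$ responses in a leaf each time $s$ passes $T/(\log T)^{(p-1)/j}$, $j=1,\ldots,k$.

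Our lower bounds concern the class of rules defined by the usual structural conditions. The rules that attain them are designed for a given test point and use the stationary law of $X_t$. We do not claim that the GRF criterion has this bias. The results show that a consistency proof for it beyond the threshold must use more than (A-3)–(A-5).

We have not determined the limits at the critical subsample sizes or the leakage averaged over $x$. We have also not treated trees that ignore the $I$-points altogether, or Gaussian autoregressions, which (A-1) excludes.

## A Proofs

The positive constants $c,C$ do not depend on $T$, $A$ or the rule. All asymptotic arguments also apply along subsequences of $T$. For subsets of Euclidean space, $|\cdot|$ is Lebesgue measure.

The *window* of $t$ is $\{t-p,\ldots,t-1\}$. For $t\in I$, let $\Delta_t$ be the distance to the next larger element of $I\cup J$, with $\Delta_t=\infty$ if there is none. Any $i$ distinct times all lie in $I\cup J$ with probability at most $\delta^i$. Hence
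$$\mathbb E\,\#\{t\in I:\Delta_t=d\}\le T\delta^2=s\delta\qquad(1\le d<\infty).\tag{1}$$
The tree is measurable with respect to $\mathcal G=\sigma(A,\xi,(X_t)_{t\in I},(Z_t)_{t\in J})$.

### A.1 Bounds valid for every rule

**Lemma 1.** *Let $\mu$ be the law of $X_t$ and $\kappa_1=\kappa^{2p+2}$. There is $\rho\in(0,1)$ such that the following hold.*

*(a) For a finite set $U$ of times, the density of $(Y_u)_{u\in U}$ given any finite collection of other $Y$'s lies in $[\kappa_1^{-|U|},\kappa_1^{|U|}]$.*

*(b) $\mu$ has a continuous density with values in $[\kappa^{-p},\kappa^p]$. For $m>p$, the $m$-step transition densities of $\{X_t\}$ and of $\{Z_t\}$, divided by the respective stationary densities, are within $C\rho^m$ of $1$. Moreover, $\mathrm{Var}(N(R)|A)\le Cn\mu(R)$ for every fixed box $R$.*

*(c) For $t\in I$ and every interval $O$, $|\mathbb P(Y_t\in O|\mathcal G)-F(O|X_t)|\le C\rho^{\Delta_t}$.*

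**Proof of Lemma 1.** (a) Given all other values in a long stretch around $u$, the density of $Y_u$ is proportional to a product of $p+1$ values of $f$. It therefore lies in $[\kappa_1^{-1},\kappa_1]$. Averaging and the chain rule give the claim.

(b) The $p$-step density of $\{X_t\}$ is a product of $p$ values of $f$. Invariance gives the claims about $\mu$. Doeblin's theorem gives geometric convergence in total variation, and $p$ further steps turn this into a uniform bound on densities. The claim for $Z$ follows because $Z_t$ contains $X_{t+1}$. The lag-$m$ covariance of $\mathbf 1\{X_t\in R\}$ is at most $\mu(R)$ always, and at most $C\rho^m\mu(R)^2$ for $m>p$. Summing gives the variance bound.

(c) Fix $A$. We may assume that $d=\Delta_t$ exceeds a large constant. Then $\mathcal G$ involves only variables $Y_u$ with $u<t$ or $u\ge t+d-p$. Given all such variables, the density of $Y_t$ at $y$ is proportional to $f(y|X_t)$ times the $(d-1)$-step density from $(y,Y_{t-1},\ldots,Y_{t-p+1})$ to $X_{t+d}$. By (b), the second factor is constant in $y$ up to a factor $1+O(\rho^d)$. If $d=\infty$, that factor is absent. ∎

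The next lemma controls the fluctuations of a forest. Its proof adapts the entropy argument of Gavinsky et al. (2015) to a Markov chain.

**Lemma 2.** *Let $A$ have any law with $\max_t\mathbb P(t\in I\cup J)\le\delta'$. Let $\mathcal U=\mathbb E_A\,\psi_A((Z_t)_{t\in I\cup J})$, where $0\le\psi_A\le1$. Then, for all $\varepsilon>0$,*
$$\mathbb P(|\mathcal U-\mathbb E\mathcal U|\ge\varepsilon)\le2\exp(-c\varepsilon^2/\delta').$$

**Proof of Lemma 2.** Let $P$ be the law of $(Z_1,\ldots,Z_T)$, and let $Q$ be $P$ conditioned on $\{\mathcal U-\mathbb E\mathcal U\ge\varepsilon\}$, assumed to have positive probability. For $0\le u<t$ put
$$\mathcal D(u,t)=\mathbb E_Q\,\mathrm{KL}\big(Q(Z_t\in\cdot\,|Z_1,\ldots,Z_u)\,\big\|\,P(Z_t\in\cdot\,|Z_1,\ldots,Z_u)\big),$$
and let $\mathcal K_v=\mathcal D(v-1,v)$. The chain rule and data processing give
$$\sum_v\mathcal K_v=\mathrm{KL}(Q\|P),\qquad \mathcal D(u,t)\le\sum_{u<v\le t}\mathcal K_v.\tag{2}$$

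Choose $m_0$ such that the $m_0$-step density ratio for $Z$ in Lemma 1(b) lies in $[3/4,5/4]$. Suppose $t-u>m_0$, and fix $Z_1,\ldots,Z_u$. Let $Q_v,P_v$ be the conditional laws of $Z_v$. Let $R_t$ be the law obtained from $Q_{t-m_0}$ by $m_0$ steps of the chain.

By the choice of $m_0$, we have $|dR_t/dP_t-1|\le\mathrm{TV}(Q_{t-m_0},P_{t-m_0})$. The Donsker–Varadhan inequality and then Pinsker's inequality give
$$\begin{aligned}\mathrm{KL}(Q_t\|P_t)&=\mathrm{KL}(Q_t\|R_t)+\int\log\frac{dR_t}{dP_t}\,dQ_t\\&\le2\,\mathrm{KL}(Q_t\|R_t)+\chi^2(R_t\|P_t)\\&\le2\,\mathrm{KL}(Q_t\|R_t)+\tfrac12\mathrm{KL}(Q_{t-m_0}\|P_{t-m_0}).\end{aligned}$$
By convexity, $\mathbb E_Q\mathrm{KL}(Q_t\|R_t)\le\mathcal D(t-m_0,t)$. Hence $\mathcal D(u,t)\le2\mathcal D(t-m_0,t)+\frac12\mathcal D(u,t-m_0)$. Iterating and using (2), we obtain for all $u<t$
$$\mathcal D(u,t)\le2\sum_{v\le t}2^{-\lfloor(t-v)/m_0\rfloor}\mathcal K_v .$$

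Let $Q_A,P_A$ be the marginals on $I\cup J=\{t_1<t_2<\cdots\}$, and put $t_0=0$. The chain rule, the Markov property of $P$ and convexity give $\mathrm{KL}(Q_A\|P_A)\le\sum_i\mathcal D(t_{i-1},t_i)$. Therefore $\mathbb E_A\mathrm{KL}(Q_A\|P_A)\le4m_0\delta'\,\mathrm{KL}(Q\|P)$, and
$$\varepsilon\le\mathbb E_Q\,\mathcal U-\mathbb E_P\,\mathcal U\le\mathbb E_A\mathrm{TV}(Q_A,P_A)\le\sqrt{2m_0\delta'\,\mathrm{KL}(Q\|P)}.$$
Since $\mathrm{KL}(Q\|P)=-\log\mathbb P(\mathcal U-\mathbb E\mathcal U\ge\varepsilon)$, the upper tail bound follows. For the lower tail, replace $\psi_A$ by $1-\psi_A$. ∎

The next argument follows the idea of Lemma 2 of Wager and Athey (2018).

**Lemma 3.** *There is $\gamma>0$ such that $\mathbb E[\mathrm{diam}\,L(x)\,|A]\le Cn^{-\gamma}$ for all $x$ and $A$.*

**Proof of Lemma 3.** Let $r=\lfloor n^{1/(2p+3)}\rfloor$. There are at most $r^{2p}$ boxes with corners on the grid of mesh $1/r$. By Lemma 1(b) and Chebyshev's inequality, all of them satisfy $|N(R)/n-\mu(R)|\le1/r$, except with probability at most $Cr^{2p+2}/n\le C/r$. On this good event, sandwiching shows that every box satisfies the same bound with $C_1/r$ in place of $1/r$.

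Let $d_1\asymp\log n$ be the largest integer with $\omega^{d_1}\ge2C_1/r$. A node $R$ of depth at most $d_1$ has $N(R)/n\ge2C_1/r$. For large $n$ it is therefore cut, and $n\mu(R)/N(R)\in[1/2,3/2]$.

Each of the first $d_1$ cuts thus leaves both children a fraction at least $\omega'=\omega/(3\kappa^{2p})$ of the side being cut. By (A-4), each side of $L(x)$ has expected length at most $(1-\pi\omega')^{d_1}+C/r$. ∎

Together with (A-2), this gives, uniformly in $y$ and in $x$ in a compact set,
$$|\mathbb E\hat F_T(y|x)-F(y|x)-b_T(x,y)|\le Cn^{-\gamma}.\tag{3}$$

We next count potential nearest neighbours, as Lin and Jeon (2006) did for independent data.

**Lemma 4.** *Fix $A$ and $x$.*

*(a) If $0\le j<k$ and $t_0,\ldots,t_j\in I$ have disjoint windows, then $\mathbb P(X_{t_0},\ldots,X_{t_j}\in L(x)|A)\le C\ell_Tn^{-j-1}$.*

*(b) If $t\in I$, the time $u$ is outside the window of $t$, and $O$ is an interval, then $\mathbb P(X_t\in L(x),Y_u\in O|A)\le C|O|\ell_T/n$.*

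**Proof of Lemma 4.** Let $U$ be the union of the windows. Let $R$ be the smallest closed box containing $x,X_{t_0},\ldots,X_{t_j}$. The event in (a) implies $N(R)<2k$.

At least $n/p-C$ indices of $I$ have windows disjoint from $U$ and from each other. Reveal their features successively, given $(Y_u)_{u\in U}$. By Lemma 1(a), each falls in $R$ with conditional probability at least $c|R|$. Markov's inequality for $e^{-N(R)}$ then bounds the conditional probability of $N(R)<2k$ by $Ce^{-cn|R|}$.

Put $r_i=\max_l|X_{t_l,i}-x_i|$, so that $|R|\ge\prod_ir_i$. By Lemma 1(a), $(r_1,\ldots,r_p)$ has density at most $C(\prod_ir_i)^j$. The probability in (a) is therefore at most
$$C\int_0^1v^je^{-cnv}\frac{(\log(1/v))^{p-1}}{(p-1)!}\,dv\le C\ell_Tn^{-j-1}.$$
For (b), take $j=0$ and add $u$ to $U$. Lemma 1(a) supplies the extra factor $C|O|$. ∎

### A.2 A rule that finds the exposed responses

Fix $x\in(0,1)^p$, $j\in\{1,\ldots,k\}$, a nonempty interval $V=(v_1,v_2]\subset(0,1]$, and $\varepsilon\in(0,1/2)$. We construct a rule that tries to put $j$ responses from $V$ into a leaf $L(x)$ of size $k$. It uses integers $K,M,r$, which are chosen in this order in Lemmas 5 and 6 and do not depend on $T$. Constants with subscript $\varepsilon$ may depend on all these choices. We take $T$ large.

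Every direction is drawn uniformly and independently when its node is reached. Nodes not containing $x$ are cut at the median of their $I$-points, which always respects (A-3) and (A-5). Nodes containing $x$ are cut as prescribed below. If a prescribed cut would violate (A-3) or (A-5), the rule gives up and uses median cuts from then on. The rule is therefore admissible.

**Stage 1: moving $x$ to a corner.** Let $R$ be the current cell and $i$ the drawn direction. Put $\theta=\mu(R\cap\{z_i\le x_i\})/\mu(R)$. Cut at $x_i$ if $\theta\in[1/4,3/4]$, and at the $\mu$-median of $R$ otherwise. Stop when the cell has the form
$$B_0=\prod_i(x_i-h_i,x_i]$$
and the density of $\mu$ varies on it by a factor of at most $1.01$.

These prescribed cuts depend only on the directions, and the stage ends almost surely. Indeed, each cut removes at least a fixed fraction of a side, so the cells shrink to $x$ and the density condition eventually holds. From then on, $\theta$ and $1-\theta$ are within a factor $1.01$ of the corresponding length fractions $\theta'>0$ and $1-\theta'$. Cuts in other directions do not change $\theta'$.

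If $\theta<1/4$, the median cut multiplies $\theta'$ by a number in $[1.9,2.1]$. If $3/4<\theta<1$, it does the same to $1-\theta'$. Thus $\theta$ reaches $[1/4,3/4]$ after finitely many draws of $i$, unless $x_i$ is already the upper endpoint. Once $x_i$ is the upper endpoint, it remains so.

Choose $d_0$ such that Stage 1 needs at most $d_0$ cuts with probability at least $1-\varepsilon$, and give up if it needs more. Only finitely many outcomes remain. Until the end of Lemma 7 we condition on one of them.

**Stage 2: steering the shape.** For $a\in\mathbb Z_{\ge0}^p$, put
$$B(a)=\prod_i(x_i-h_i2^{-a_i},x_i].$$
Let $m=\log_2n+O(1)$ be the largest integer with $n\mu(B_0)2^{-m}\ge M$, and let $D=\lfloor2m/3\rfloor$. A *target* is a vector $a$ with $\sum_ia_i=m$ and $|a_i-m/p|\le m/(8p)$ for all $i$.

To aim at $a$, make $D$ cuts, passing through cells $B(u(0)),\ldots,B(u(D))$ with $u(0)=0$. Define
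$$e_i(d)=u_i(d)-a_i+\frac{3(D-d)}{2p}.$$
If direction $i$ is drawn at step $d+1$, increase $u_i$ by $2$ when $e_i(d)<0$ and by $1$ otherwise.

**Stage 3: reducing the cell to $k$ points.** Suppose the cell has $N\ge2k$ $I$-points. If $N\le5k$, keep the $k$ points nearest to $x$ in the drawn direction. Otherwise keep the nearest $\lfloor N/2\rfloor\ge2k$ points and repeat. Since $\omega\le0.2$, these cuts respect (A-3) and (A-5).

Stage 2 is analysed by an exponential drift argument in the style of Hajek (1982).

**Lemma 5.** *There is $K=K(\varepsilon,p)$ such that $\mathbb P(\|u(D)-a\|_\infty>K)\le\varepsilon$ for every target $a$.*

**Proof of Lemma 5.** The increments of $e_i$ are bounded by $2$ in absolute value. Their conditional mean is $1/(2p)$ when $e_i<0$ and $-1/(2p)$ otherwise.

Put $\Phi_d=\exp(|e_i(d)|/(16p))$. If $|e_i(d)|<2$, then $\Phi_{d+1}\le2$. Otherwise, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
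$$\mathbb E[\Phi_{d+1}\mid\text{past}]\le\Big(1-\frac1{32p^2}+\frac1{64p^2}\Big)\Phi_d .$$
Since $|e_i(0)|\le m/(8p)+1$, we obtain
$$\mathbb E\Phi_D\le\exp\Big(-\frac D{64p^2}+\frac m{128p^2}+\frac1{16p}\Big)+128p^2\le2+128p^2.$$
As $e_i(D)=u_i(D)-a_i$, Markov's inequality and a union bound finish the proof. ∎

**Choosing the target.** For a target $a$ and $r>K$, define
$$\begin{aligned}W(a)&=B(a_1-K,\ldots,a_p-K),\\ W'(a)&=\{z\in W(a):z_i>x_i-h_i2^{-a_i-r}\text{ for some }i\},\\ S(a)&=\prod_i\big(x_i-h_i2^{-a_i-r},\ x_i-h_i2^{-a_i-r-1}\big].\end{aligned}$$
Then $S(a)\subset W'(a)\subset W(a)$, and the boxes $S(a)$ are pairwise disjoint. Every $W(a)$ lies within distance $O(n^{-1/(2p)})$ of $x$, and
$$n\mu(W(a))\le3M2^{pK},\qquad n\mu(W'(a))\le3pM2^{pK-r}.\tag{4}$$

Let $\mathcal H$ be the set of targets with $|a_i-m/p|\le m/(16p)$ for all $i$, so that $|\mathcal H|\asymp m^{p-1}\asymp\ell_T$. Fix a deterministic subset $\mathcal H'\subset\mathcal H$. Also fix a target $a^\circ$ with $a^\circ_1\ge m/p+m/(10p)$. Comparing first coordinates shows that $W(a^\circ)\cap S(a)=\emptyset$ for all $a\in\mathcal H$.

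Call $t\in I$ *exposed* if $t+1\in J$. Almost surely the $Y_u$ are distinct. Hence $t$ is exposed exactly when the first coordinate of $X_t$ equals the second coordinate of some $X_{t'}$ with $t'\in J$. In that case $Y_t$ is the first coordinate of $X_{t'}$. A rule can therefore identify the exposed $I$-points and their responses without time indices. This step uses $p\ge2$.

The number $n_*$ of exposed indices has mean $\bar n=n(s-n)/T\asymp s\delta$, which tends to infinity by (A-6). Adjacent indices cannot both be exposed. For other pairs, the joint probability is at most $1+C/T$ times the product of the marginal probabilities. Thus $\mathrm{Var}(n_*)\le\bar n+C\bar n^2/T$. Call $A$ *typical* if $\bar n/2\le n_*\le2\bar n$; this has probability tending to one.

For $a\in\mathcal H'$ and a set $\sigma$ of $j$ exposed indices, call $(a,\sigma)$ a *candidate* if the event
$$E(a,\sigma)=\{Z_t\in S(a)\times V\text{ for all }t\in\sigma\}$$
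occurs. Let $\mathcal N$ be the number of candidates. We define two rules.

- The **seeking rule** picks a candidate uniformly at random and aims at its $a$, provided that $A$ is typical and $\mathcal N\ge1$. Otherwise it aims at $a^\circ$.
- The **neutral rule** always aims at $a^\circ$.

For a candidate $(a,\sigma)$ and $a^*\in\{a,a^\circ\}$, call the run aimed at $a^*$ *clean* if the following three conditions hold.

1. $\|u(D)-a^*\|_\infty\le K$, and $|N(R)-n\mu(R)|\le n\mu(R)/100$ for every prescribed cell $R\ni x$ of Stages 1 and 2.
2. No $t\in I\setminus\sigma$ has $X_t\in W'(a^*)$.
3. No $t\in I\setminus\sigma$ with $\Delta_t\le\delta^{-1/2}$ has $X_t\in W(a^*)$.

Let $\vartheta(A)=n^{-1}\#\{t\in I:\Delta_t\le\delta^{-1/2}\}$. By (1), $\mathbb E\vartheta\le3\sqrt\delta$.

Call a set of indices *separated* if its elements are more than $d_T=\lceil\log T\rceil$ apart. Let $\Omega$ be the event that $\{t\in I:X_t\in\bigcup_{a\in\mathcal H}S(a)\}$ is separated.

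**Lemma 6.** *The integers $M$ and $r$ can be chosen so that the following hold.*

*(a) Under conditions 1 and 2, $L(x)\subset W(a^*)$ and $N(L(x))=k$. The leaf contains all the points $X_t$, $t\in\sigma$, if $a^*=a$, and none of them if $a^*=a^\circ$.*

*(b) Let $\sigma$ be separated. Conditionally on $A$ and $E(a,\sigma)$,*
$$\mathbb P(\text{1 or 2 fails})\le3\varepsilon+o(1),\qquad\mathbb P(\text{3 fails})\le C_\varepsilon\vartheta(A)+o(1),\qquad\mathbb P(\Omega^c)=o(1),$$
*uniformly in $A$, $a$, $\sigma$ and $a^*$.*

**Proof of Lemma 6.** Each step of Stage 2 increases $\sum_iu_i$ by at least one. Thus $\|u(D)-a^*\|_\infty\le K$ implies
$$n\mu(B(u(d)))\ge M2^{D-d-pK-1}\qquad(0\le d\le D).\tag{5}$$
Put $k_0=k(2p+1)$, and require $M2^{-pK-1}\ge400k_0$.

(a) Under condition 1, each cut of Stages 1 and 2 keeps a fraction in $[0.24,0.77]$ of the $I$-points. By (5), each child has at least $2k$ points. The rule therefore completes all three stages, and $L(x)\subset B(u(D))\subset W(a^*)$ holds exactly $k$ points.

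If $a^*=a$, then $S(a)\subset B(u(D))$ because $r>K$. By condition 2, the points indexed by $\sigma$ are nearer to $x$ in every coordinate than all other $I$-points in $B(u(D))$. Since $j\le k$, they survive Stage 3. If $a^*=a^\circ$, use $W(a^\circ)\cap S(a)=\emptyset$.

(b) Fix $A$, and let $U=\bigcup_{t\in\sigma}\{t-p,\ldots,t\}$. By Lemma 1(a), any event $E'$ determined by finitely many $Y_u$ with $u\notin U$ satisfies
$$\mathbb P(E'|E(a,\sigma))\le C_0\mathbb P(E'),\qquad C_0=\kappa_1^{2k(p+1)}.\tag{6}$$

*Condition 1.* The directions are independent of the data, so Lemma 5 applies to the first part. Fix directions for which that part holds. The prescribed cells are then deterministic.

At most $k_0$ indices have windows meeting $U$. Delete them from $N(R)$, apply (6), and restore them. The conditional probability that the count in $R$ violates condition 1 is then at most
$$C_0\,\mathbb P\big(|N(R)-n\mu(R)|>n\mu(R)/100-2k_0\big)\le\frac{C}{n\mu(R)},$$
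where $C$ does not depend on $M$. By (5), the sum over all cells is at most $C2^{pK}/M+O(1/n)$. Choose $M$ so large that the first term is at most $\varepsilon$.

*Conditions 2 and 3.* Call $t\in I\setminus\sigma$ *near* if it is within $d_T+p$ of $\sigma$. There are $O(\log T)$ near indices. Since $\sigma$ is separated, the window of $t$ lies inside $U$ only if $t\in\sigma$ or $t-1\in\sigma$. The latter would give $t\in J$. Each near index therefore has a feature coordinate outside $U$.

By (6), the conditional probability that some near index has its feature in some $W(a')$ is $O(n^{-1/(2p)}\log T)=o(1)$. The remaining indices of $I\setminus\sigma$ have windows disjoint from $U$. By (4) and (6), they violate condition 2 with probability at most $3C_0pM2^{pK-r}$, and condition 3 with probability at most $3C_0M2^{pK}\vartheta(A)$. Choose $r>K$ so that the first bound is at most $\varepsilon$.

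*The event $\Omega$.* If $t\ne t'$, then $X_{t'}$ has a coordinate outside the window of $t$. Without conditioning on $E(a,\sigma)$, Lemma 1(a) gives
$$\mathbb P(\Omega^c)=O\Big(nd_T\cdot\frac{|\mathcal H|}n\cdot n^{-1/(2p)}\Big)=o(1).$$
A pair violating $\Omega$ either contains a near index or has both windows disjoint from $U$. The bound for near indices and (6) complete the proof. ∎

Put $\nu(a)=\mathbb P(Z_1\in S(a)\times V)$. By (A-1), (4) and the choice of $r$, we have $c_\varepsilon/n\le\nu(a)\le1/n$. Define
$$\lambda=\lambda(A)=\binom{n_*}j\sum_{a\in\mathcal H'}\nu(a)^j.$$

**Lemma 7.** *Suppose that $j=1$ or $\delta^j\ell_T\to\infty$. Uniformly over typical $A$,*
$$\mathbb E[\mathcal N\mathbf 1_\Omega|A]=(1+o(1))\lambda,\qquad\mathbb E[\mathcal N^2\mathbf 1_\Omega|A]\le(1+o(1))\big(\lambda^2+(2^j-1)\lambda\big).$$

**Proof of Lemma 7.** For a separated set of at most $2k$ indices, Lemma 1(b) shows that the joint density of the $Z_t$ is the product of the marginals times $1+o(1)$. Thus
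$$\mathbb P(E(a,\sigma)|A)=(1+o(1))\nu(a)^j\quad\text{for separated }\sigma.\tag{7}$$
If $j=1$, every $\sigma$ is separated. Otherwise $n_*/d_T\to\infty$, so a fraction $1-o(1)$ of the sets $\sigma$ are separated. Only separated sets contribute on $\Omega$, and Lemma 6(b) gives the first claim.

For two candidates $(a,\sigma)$ and $(a',\sigma')$ on $\Omega$, the union $\sigma\cup\sigma'$ is separated. Pairs with $\sigma\cap\sigma'=\emptyset$ contribute at most $(1+o(1))\lambda^2$. If the sets intersect, then $a=a'$ because the boxes $S(a)$ are disjoint. Since $n_*\nu(a)\le1$, the pairs with $|\sigma'\setminus\sigma|=i<j$ contribute at most $(1+o(1))\binom ji\lambda$. Sum over $i$. ∎

**Lemma 8.** *Suppose that $\delta^j\ell_T\to\infty$, and that $j=k$ or $\delta\to0$. For every $y\in(0,1)\setminus(v_1,v_2)$, the seeking rule with $\mathcal H'=\mathcal H$ satisfies*
$$\limsup_{T\to\infty}\Big|\mathbb E\hat F_T(y|x)-\Big(1-\frac jk\Big)F(y|x)-\frac jk\mathbf 1\{v_2\le y\}\Big|\le7\varepsilon.$$

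**Proof of Lemma 8.** First suppose that $\delta\to0$. Fix a successful outcome of Stage 1 and a typical $A$. Then $\lambda\ge c_\varepsilon\delta^j\ell_T\to\infty$. By Lemma 7 and Chebyshev's inequality, $\mathcal N\mathbf 1_\Omega\ge\lambda/2$ with probability $1-o(1)$.

On this event each candidate is separated and is picked with probability at most $2/\lambda$. By (7) and Lemma 6(b), the probability that this event occurs and the selected run is not clean is at most $6\varepsilon+C_\varepsilon\vartheta(A)+o(1)$. Averaging over $A$ and Stage 1, the rule makes a clean run to a candidate with probability at least $1-7\varepsilon-o(1)$.

This last event belongs to $\mathcal G$. On it, the leaf contains $j$ points whose responses are known to lie in $V$. Its other $k-j$ points have $\Delta_t>\delta^{-1/2}$ and are within $o(1)$ of $x$. By Lemma 1(c) and (A-2), each of them satisfies $\mathbb P(Y_t\le y|\mathcal G)=F(y|x)+o(1)$. This proves the claim.

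If $j=k$, there are no other points in the leaf. The same proof then works without condition 3, so it does not require $\delta\to0$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** Clearly $|b_T|\le1$. Conditioning on $\mathcal G$ and using Lemma 1(c), Lemma 4(a) and (1), we also have
$$|b_T(x,y)|\le C\,\mathbb E\sum_{t\in I}\rho^{\Delta_t}\,\mathbb P(X_t\in L(x)|A)\le C\frac{\ell_T}n\,s\delta\le C\delta\ell_T.$$

For the lower bound, it suffices to treat subsequences along which $\delta$ is bounded away from zero or tends to zero. Take $V=(0,y]$. In the first case, Lemma 8 with $j=k$ and (3) give $\liminf b_T(x,y)\ge1-F(y|x)-7\varepsilon$. This is positive for small $\varepsilon$.

Now let $\delta\to0$. Take $j=1$, $\eta=(1-F(y|x))/k$ and $\varepsilon=\eta/36$. For each successful outcome of Stage 1, choose $\mathcal H'\subset\mathcal H$ maximal subject to
$$\bar\lambda:=\bar n\sum_{a\in\mathcal H'}\nu(a)\le\tfrac12.$$
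Each term $\bar n\nu(a)$ lies in $[c_\varepsilon\delta,\delta]$, so $\bar\lambda\ge\min\{1/4,c_\varepsilon\delta\ell_T\}$ for large $T$. For typical $A$ we have $\bar\lambda/2\le\lambda\le2\bar\lambda\le1$. Lemma 7 and the Cauchy–Schwarz inequality then give
$$\mathbb P(\mathcal N\ge1|A)\ge(1/2-o(1))\lambda.$$

We compare the seeking and neutral rules through the score
$$\Psi=\sum_{t\in I}w_t(x)\big(\mathbf 1\{Y_t\le y\}-F(y|X_t)\big)\in[-1,1].$$
The two rules coincide unless Stage 1 succeeds, $A$ is typical and $\mathcal N\ge1$. For a candidate $(a,\sigma)$, Lemmas 6(a) and 1(c) show that $\mathbb E[\Psi|\mathcal G]=\eta+o(1)$ on a clean run aimed at $a$. On a clean run aimed at $a^\circ$, they give $\mathbb E[\Psi|\mathcal G]=o(1)$.

Let $\varphi$ and $\varphi^\circ$ be the probabilities that these two runs are not clean, given Stage 1, $A$ and the data visible to the rule. Aiming at $a$ instead of $a^\circ$ raises the conditional mean of $\Psi$ by at least $\eta-o(1)-2\varphi-\varphi^\circ$.

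Bound the average of $2\varphi+\varphi^\circ$ over the candidates by its sum, and apply Lemma 6(b). Given Stage 1 and a typical $A$, the means of $\Psi$ under the two rules then differ by at least
$$\lambda\big(\eta/2-9\varepsilon-C_\varepsilon\vartheta(A)-o(1)\big)=\lambda\big(\eta/4-C_\varepsilon\vartheta(A)-o(1)\big).$$
Since $\mathbb E\vartheta\to0$, averaging over $A$ gives at least $\bar\lambda(\eta/8-o(1))$. After averaging over Stage 1, the two leakages differ by at least $c_\varepsilon\min\{1,\delta\ell_T\}$. One of them is at least half this large in absolute value. ∎

**Proof of Theorem 2.** *Necessity.* There is nothing to prove if $j=k$, so let $j<k$. Then $\delta\to0$. Fix an integer $d\ge p$. We show that, with probability tending to one, $L(x)$ contains at most $j$ $I$-points with $\Delta_t\le d$.

First consider the event that $L(x)$ contains two $I$-points whose indices are at most $d$ apart. The second point has a coordinate outside the window of the first. If $\mathrm{diam}\,L(x)\le n^{-\gamma/2}$, this coordinate lies in a fixed interval of length $2n^{-\gamma/2}$. By Lemmas 3 and 4(b), the event has probability at most
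$$Cn^{-\gamma/2}+2dn\cdot Cn^{-\gamma/2}\ell_T/n\to0.$$

Next consider $j+1$ indices of $I$ that are pairwise more than $d$ apart and all have $\Delta_t\le d$. These indices and their successors in $I\cup J$ are $2j+2$ distinct times. The expected number of such tuples is therefore at most $(Td\delta^2)^{j+1}=(sd\delta)^{j+1}$. By Lemma 4(a), the probability that the points of one such tuple all lie in $L(x)$ is $O(\delta^{j+1}\ell_T)\to0$.

Thus, with probability tending to one, at least $1-j/k$ of the leaf's weight is on indices with $\Delta_t>d$. Lemmas 1(c) and 3 and (A-2) give, for every interval $O$,
$$\liminf_{T\to\infty}\mathbb E\hat F_T(O|x)\ge(1-j/k)F(O|x)-C\rho^d.$$
Let $d\to\infty$ and apply Lemma 2 to obtain
$$\hat F_T(O|x)\ge(1-j/k)F(O|x)-o_p(1).\tag{8}$$
For every attainable $H$, it follows that $H-(1-j/k)F(\cdot|x)$ is a nonnegative measure of mass $j/k$.

*Sufficiency.* If $j=0$, apply (8) to $(0,y]$ and $(y,1)$. Every sequence of rules then has limit $F(\cdot|x)$.

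Let $j\ge1$, fix $G$, and put $H=(1-j/k)F(\cdot|x)+(j/k)G$. For $l\ge2$, consider the following admissible rule. It draws $V=((i-1)2^{-l},i2^{-l}]$ with probability $G(V)$, assigning the mass of $G$ at zero to the first interval. It then runs the seeking rule with $\varepsilon=2^{-l}$. By Lemma 8, at each multiple $y\in(0,1)$ of $2^{-l}$,
$$\limsup_{T\to\infty}\mathbb E|\hat F_T(y|x)-H(y)|\le7\cdot2^{-l}.$$

To justify the absolute value inside the expectation, use Lemma 2 when $\delta\to0$. When $j=k$, the forest for each $V$ takes values in $[0,1]$ and its target value in Lemma 8 is $0$ or $1$. Its bias and its $L^1$ error then have the same size, and we average over $V$.

Now let $l=l(T)\to\infty$ slowly enough. Then $\hat F_T(y|x)\stackrel p\to H(y)$ at every dyadic $y$. Monotonicity extends this to all continuity points of $H$. This construction used only the hypotheses of Lemma 8. ∎

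**Proof of Corollary 1.** Put $\eta=j/k$, and suppose that $u$ is a limiting level.

If $(1-\eta)u>\tau$, choose $y$ with $F(y|x)<u$ and $(1-\eta)F(y|x)>\tau$. By (8), $\hat q_\tau(x)\le y$ with probability tending to one, a contradiction. If $(1-\eta)u+\eta<\tau$, choose $y$ with $F(y|x)>u$ and $(1-\eta)F(y|x)+\eta<\tau$. Then (8) with $O=(y,1)$ gives the opposite contradiction.

Conversely, suppose that $u$ satisfies both inequalities. Let $G$ be the point mass at the $y_u\in[0,1]$ with $F(y_u|x)=u$. The corresponding attainable law has $H(y)<\tau$ for $y<y_u$ and $H(y)>\tau$ for $y>y_u$. Hence $\hat q_\tau(x)\stackrel p\to y_u$. ∎

**Proof of Theorem 3.** (a) Let $\Gamma(O)$ be the expected number of cuts of a tree whose position $\zeta$ lies in $O$. This is a deterministic measure of total mass at most $T$. Choose at most $2T^2$ grid points in $[0,1]$, including the multiples of $1/T$, such that each open interval $O$ between consecutive points has $\Gamma(O)\le1/T$.

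The grid points and these open intervals partition $[0,1]$. Their products partition the cube into $O(T^{2p})$ cells. In each cell meeting $\mathcal X$, choose a representative $x'\in\mathcal X$.

Let $\mathcal U_O$ be the fraction of trees with a cut positioned in $O$, so that $\mathbb E\mathcal U_O\le1/T$. A tree can separate $x$ from its representative only by a cut in one of the open intervals defining their cell. Therefore
$$\sup_y|\hat F_T(y|x)-\hat F_T(y|x')|\le p\max_O\mathcal U_O.$$

Apply Lemma 2 to all the variables $\mathcal U_O$ and $\hat F_T(i/T|x')$. There are polynomially many of them. With probability tending to one, all are within $C\sqrt{\delta\log T}$ of their means. By (3), Theorem 1, monotonicity in $y$ and the Lipschitz continuity of $F$,
$$\sup_{x\in\mathcal X}\sup_y|\hat F_T(y|x)-F(y|x)|=O_p\big(s^{-\gamma}+\sqrt{\delta\log T}+\delta\ell_T\big).$$
Since $f\ge1/\kappa$, the quantile error is at most $\kappa$ times the left side. The bound tends to zero because $p\ge2$.

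(b) Write $q=q_\tau(x)$, and pass to a subsequence along which $\delta\ell_T$ has a limit in $(0,\infty]$.

Suppose that the limit is infinite. Along a further subsequence, the hypotheses of Lemma 8 hold with $j=1$ or $j=k$. The construction in the proof of Theorem 2 then attains $H(y)=(1-j/k)F(y|x)+j/k$ on $(0,1)$. This exceeds $\tau$ at some $y<q$, so $\hat q_\tau(x)$ is inconsistent.

Suppose that the limit is finite, so that $\delta\to0$. Theorem 1 and (3) give rules with $|\mathbb E\hat F_T(q|x)-\tau|\ge c_1>0$ for large $T$. For every rule and every interval $O$, we also have
$$\mathbb E\hat F_T(O|x)\le C|O|(1+\delta\ell_T).$$
Indeed, if $\Delta_t>p$, then $Y_t$ is not among the variables generating $\mathcal G$, and Lemma 1(a) gives $\mathbb P(Y_t\in O|\mathcal G)\le\kappa_1|O|$. The indices with $\Delta_t\le p$ contribute at most $C|O|\delta\ell_T$, by (1) and Lemma 4(b) with $u=t$.

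Hence, for a small fixed $h>0$ and along a further subsequence, either $\mathbb E\hat F_T(q-h|x)\ge\tau+c_1/2$ or $\mathbb E\hat F_T(q+h|x)\le\tau-c_1/2$. Lemma 2 gives $\mathbb P(|\hat q_\tau(x)-q|\ge h)\to1$ along that subsequence. ∎

**Proof of Theorem 4.** Lemmas 1(c) and 3 hold for each fixed $A$, so they and (3) apply to the new scheme. Every gap satisfies $\Delta_t\ge d$, and the weights in a tree sum to one. Hence $|b_T(x,y)|\le C\rho^d\le C\rho^{T/s}$.

Each time is sampled with probability at most $1/d\le2\delta$. If $\delta\to0$, Lemma 2 and (3) give $\hat F_T(y|x)\stackrel p\to F(y|x)$ for every $y$. Since $F(\cdot|x)$ is strictly increasing, the quantiles converge. ∎
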